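# Physical parameters under unknown feedback: A sharp smoothness threshold for physics-encoded system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalized kernels give the physical part of a hybrid model a canonical parameter that does not depend on the experiment. This paper determines how accurately that parameter can be estimated when the regressors are generated by an unknown feedback law. The operating domain is a cube in dimension $d$, the discrepancy lies in a Sobolev ball of order $s>d/2$, the noise is a martingale difference with bounded conditional variance, and the $T$ regressors have fill distance $O(T^{-1/d})$. For a physical basis in the same Sobolev space, the minimax root-mean-square error over plants and feedback laws is of exact order
$$
T^{-1/2}+T^{-\frac{s(d+4)}{d(2s+d)}} .
$$
The open-loop rate $T^{-1/2}$ thus survives feedback if and only if $s\ge d^2/8$, which always holds for $d\le4$. The optimal rate is attained by correcting the orthogonalized kernel estimate with a new causal quadrature rule. The correction needs no model of the controller, no stability or mixing condition, and no knowledge of the noise level or the discrepancy bound. Without it, the worst-case error is at least of order $T^{-s/(2s+d)}$ under any tuning rule that ignores the time order of the samples.

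**Keywords:** Closed-loop identification; kernel methods; minimax estimation; physics-encoded identification; quadrature

## 1 Introduction

A physics-encoded model adds a flexible discrepancy to a parametric physical law. The discrepancy can imitate a change in the parameters, so the parameters have no meaning until a convention separates the two terms [2,3]. Donati, Novara, Dabbene, and Mammarella [1] use a weighted $L^2$ projection for this purpose and call its coefficient vector the *canonical parameter*. They estimate it with a kernel whose functions are orthogonal to the physical model. Their feasible set converges to this parameter if the fill distance of the regressors and the noise bound both tend to zero [1, Theorem 3].

This guarantee is attractive because the fill distance can be read from the data, however they were generated. In practice, however, the noise does not vanish and must be averaged out. Moreover, in a dynamical system the regressors depend on past noise through the plant, a controller, or an operator. For finite-dimensional models, the direct approach to closed-loop identification can disregard this dependence under suitable excitation conditions [4,5]. We ask whether the same is true of the canonical parameter: *does good coverage of the operating domain guarantee open-loop accuracy, whatever feedback produced the data?*

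The available theory does not answer this question. The $L^2$ calibration method attains the rate $T^{-1/2}$ with independent regressors [6], and noisy kernel quadrature attains it when the user selects the nodes [7]. Martingale bounds for kernel regression allow arbitrary feedback [8], but they control the whole function. Passing them through [1, Corollary 1] gives at best the nonparametric rate $T^{-s/(2s+d)}$.

The closest results come from inference with adaptively collected data. There, semiparametric root-$T$ procedures use randomization probabilities that are known or can be estimated [9,10]. A deterministic controller provides no such randomization. For linear models with unknown sampling rules, weights that depend only on the past were used for debiasing in [11,12]. The estimator of [13] applies such weights to the residuals of a preliminary fit, assuming that all but one of the regressors are sampled independently. Under unrestricted adaptivity, the error on a single coordinate can grow with the number of unknowns [12]. Since a discrepancy has infinitely many unknowns, these results leave open whether its smoothness can offset the effect of feedback.

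This paper answers the question for Sobolev discrepancies on a cube. First, we construct a quadrature rule for nodes that arrive in an arbitrary order, with each weight fixed when its node arrives. The rule is stable and has second-order accuracy on smooth functions. Second, we use it to correct the estimator of [1], and obtain a finite-sample bound in terms of the observed fill distance. The bound extends to smooth nonlinear parametrizations whose loss grows quadratically away from its minimum. Third, we show that the resulting rate is optimal among all estimators that do not know the feedback law, provided the physical basis belongs to the Sobolev space. The bounds match without logarithmic factors and give the threshold $s=d^2/8$. Finally, we show that the uncorrected estimator is polynomially slower in the worst case, for every $s$ and $d$.

The correction has the general form used in [11–13]. The lower bounds use two mixtures of hypotheses [14], with priors that couple the regression function to the sampling rule, an idea found in [15]. To our knowledge, the quadrature rule, the feedback law showing that its order cannot be improved, and the threshold are new.

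**Outline.** Section 2 recalls the orthogonalized estimator, and Section 3 states the main theorem. Section 4 constructs the quadrature rule, Section 5 applies it to identification, and Section 6 proves the lower bounds. Section 7 concludes.

**Notation.** The $k$-th coordinate vector is $\iota_k$, the Euclidean norm is $\|\cdot\|$, and $\hat u(\omega)$ is the Fourier transform of $u$. Divided differences of $v$ are written $v[0,p]$, $v[0,p,q]$, and so on. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the objects in Assumption 1. In Theorem 1 and Section 6, they may also depend on $\beta,\sigma,c_0$. The symbol $\asymp$ denotes equality up to such constants.

## 2 Orthogonal kernel-based model embedding

Let $f=[f_1,\dots,f_{n_\theta}]^\top$ be the physical basis, $\mathcal F$ its span, $\rho\ge0$ the reference weight on $\Omega$, and $G\doteq\int_\Omega ff^\top\rho\,dx$.

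**Assumption 1 (geometry and kernel).** (i) $\Omega=[0,1]^d$, and $\rho$ is bounded and measurable. (ii) Each $f_j$ is bounded, Borel measurable, and continuous at almost every point, and $G\succ0$. (iii) The reproducing kernel Hilbert space $\mathcal H$ equals $H^s(\Omega)$ with an equivalent norm, where $s>d/2$.

Item (ii) admits terms such as Coulomb friction. Item (iii) holds for the isotropic Matérn kernel of order $s-d/2$. Following [1], define
$$
\vartheta_\rho(u)\doteq G^{-1}\int_\Omega fu\rho\,dx,\qquad
\mathcal H_\perp\doteq\{\delta\in\mathcal H:\vartheta_\rho(\delta)=0\}.
$$
An *admissible plant* is a map that, on $\Omega$, has the form
$$
\bar g=f^\top\theta_\rho+\Delta_\perp,\qquad \theta_\rho\in\mathbb R^{n_\theta},\quad \Delta_\perp\in\mathcal H_\perp,\quad\|\Delta_\perp\|_{\mathcal H}\le\beta .
$$
Its canonical parameter is $\theta_\rho=\vartheta_\rho(\bar g)$. Given samples $(x_t,y_t)$, $t\in\mathcal T$, with $x_t\in\Omega$, and a weight $\gamma>0$, orthogonal kernel-based model embedding (OKME) returns
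$$
(\theta^\star,\delta^\star)=\arg\min_{\theta,\ \delta\in\mathcal H_\perp}\ \sum_{t\in\mathcal T}\bigl[y_t-f(x_t)^\top\theta-\delta(x_t)\bigr]^2+\gamma\|\delta\|_{\mathcal H}^2 . \tag{1}
$$
If the vectors $f(x_t)$ span $\mathbb R^{n_\theta}$, the solution is unique and has a closed form [1, Theorem 2].

For $0<h\le1$, set $\|u\|_h^2\doteq\|u\|_{L^2(\Omega)}^2+h^{2s}\|u\|_{\mathcal H}^2$. We use three standard facts about Sobolev spaces.

First, the Stein extension operator [16, Chapter VI] is bounded on all Sobolev spaces of nonnegative integer order, and hence, by interpolation, on $H^s$. Thus each $u\in\mathcal H$ extends to $\mathbb R^d$ with
$$
\int(1+h^2\|\omega\|^2)^s|\hat u(\omega)|^2d\omega\le C\|u\|_h^2 . \tag{2}
$$

Second, let $\mathcal B_b$ be the partition of $\mathbb R^d$ into the cubes $b(i+[0,1)^d)$, $i\in\mathbb Z^d$, and let $B^*$ be the closed cube concentric with $B$ and with three times its side. Applying the Sobolev embedding on each cube, summing, and rescaling gives
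$$
\sum_{B\in\mathcal B_b}b^d\sup_{B^*}|u|^2\le C\int(1+b^2\|\omega\|^2)^s|\hat u(\omega)|^2d\omega . \tag{3}
$$

Third, if a finite set $X\subset\Omega$ has sufficiently small fill distance $\tau$, then [17, Theorem 4.1]
$$
\|u\|_{L^2(\Omega)}^2\le C\Bigl(\tau^d\sum_{x\in X}u(x)^2+\tau^{2s}\|u\|_{\mathcal H}^2\Bigr). \tag{4}
$$

## 3 Best achievable accuracy

**Definition 1 (causal experiment).** A causal experiment on $\bar g$ is a random record $\mathcal D=((x_t,y_t))_{t=1}^T$, adapted to a filtration $(\mathcal G_t)$, such that $x_t$ is $\mathcal G_{t-1}$-measurable and
$$
y_t=\bar g(x_t)+e_t,\qquad \mathbb E[e_t\mid\mathcal G_{t-1}]=0,\qquad \mathbb E[e_t^2\mid\mathcal G_{t-1}]\le\sigma^2 .
$$
The experiment is *open-loop* if all regressors are $\mathcal G_0$-measurable. Its fill distance is
$$
\tau(\mathcal D)\doteq\sup_{x\in\Omega}\ \min_{t:\,x_t\in\Omega}\|x-x_t\| .
$$

The definition includes nonlinear ARX systems under any causal controller, whether deterministic, randomized, or adaptive. The trajectory may leave $\Omega$. The estimators constructed below discard the samples outside it.

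**Definition 2 (minimax errors).** Fix $\beta,\sigma,c_0>0$. For $j=1,\dots,n_\theta$, let
$$
\operatorname{err}^{\rm cl}_j\doteq\inf_\chi\ \sup\ \bigl(\mathbb E|\chi(\mathcal D)-\theta_{\rho,j}|^2\bigr)^{1/2}.
$$
The infimum is over all measurable estimators. The supremum is over all admissible plants and all causal experiments on them with $\tau(\mathcal D)\le c_0T^{-1/d}$ almost surely. Restricting the supremum to open-loop experiments defines $\operatorname{err}^{\rm ol}_j$. Restricting instead the infimum to *symmetric* estimators, which are invariant under permutations of the samples, defines $\operatorname{err}^{\rm sym}_j$.

The feedback law is thus unknown to the estimator and may vary with the plant. The coverage requirement is the strongest possible in order, since no $T$ points have fill distance $o(T^{-1/d})$.

**Theorem 1 (minimax rates).** *Let Assumption 1 hold, let $\mathcal F\subset\mathcal H$, and let $c_0\ge7\sqrt d$. Then, for every $j$, as $T\to\infty$:*

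*(i) $\operatorname{err}^{\rm ol}_j\asymp T^{-1/2}$;*

*(ii) $\operatorname{err}^{\rm cl}_j\asymp T^{-r}$, where*
$$
r\doteq\min\Bigl\{\frac12,\ \frac{s(d+4)}{d(2s+d)}\Bigr\};
$$

*(iii) $\operatorname{err}^{\rm sym}_j\asymp T^{-s/(2s+d)}$.*

*In particular, the parametric rate is attainable under unknown feedback if and only if $s\ge d^2/8$. The upper bounds do not require $\mathcal F\subset\mathcal H$. The lower bounds already hold for independent Gaussian noise.*

The proof is completed in Section 6.4. Item (ii) is the main result, and item (i) is the familiar benchmark.

Item (iii) applies to least squares, to $L^2$ calibration, and to (1) computed on the whole record with any symmetric tuning rule, such as marginal likelihood. It does not conflict with the optimality of OKME in [1, Proposition 5], which concerns worst-case noise of bounded energy.

**Table 1.** Error exponents for the isotropic Matérn kernel of order $3/2$, for which $s=(d+3)/2$.

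| $d$ | 1 | 3 | 6 | 7 | 12 |
|---|---|---|---|---|---|
| Open loop | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Feedback, all estimators | 1/2 | 1/2 | 1/2 | 55/119 | 10/27 |
| Feedback, symmetric estimators | 2/5 | 1/3 | 3/10 | 5/17 | 5/18 |

## 4 Causal quadrature

Each entry of $\theta_\rho$ is an integral $\int_\Omega a\bar g$ with bounded $a$. It can be estimated by a sum $\sum_tz_ty_t$. If $z_t$ depends only on $x_1,\dots,x_t$, the noise in this sum is a martingale. Accurate quadrature weights, however, ordinarily depend on the positions of all nearby nodes, including later ones.

We therefore compensate for the displacement of each node by changing the weights of nodes that have not yet arrived. This resembles error diffusion [18], except that the order of arrival is unknown.

### 4.1 Construction

Let $n\ge1$, $\Lambda\doteq\{0,\dots,n\}^d$, and $\epsilon\doteq1/(140d)$. A site $i\in\Lambda$ is *visited* at the first time $t(i)$ at which $x_t\in\Omega$ and $\|nx_t-i\|_\infty\le\epsilon$. Its displacement is $\xi_i\doteq nx_{t(i)}-i$. Different sites have different visit times. The lattice is *covered* if all its sites are visited, which holds whenever $\tau(\mathcal D)\le\epsilon/n$.

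Fix a site $i$ and an axis $k$. Call a nonzero integer $m$ *available* if $i+m\iota_k$ is a site that is still unvisited at time $t(i)$. Select:

- an available integer $p$ of smallest modulus $\ell$;
- an available integer $q$ of smallest modulus $\ell'$ subject to $|q|\ge2\ell$.

Ties go to the positive integer. If a choice does not exist, its modulus is set to $\infty$. With $v(\zeta)\doteq u((i+\zeta\iota_k)/n)$, define
$$
D_{ik}u\doteq v[0,p]-p\,v[0,p,q]. \tag{5}
$$
This is the derivative at zero of the quadratic interpolant of $v$. The second term is omitted if $\ell'=\infty$, and $D_{ik}u\doteq0$ if $\ell=\infty$. Since $|q-p|\ge\ell'/2$, the coefficients of $v(0)$, $v(p)$, and $v(q)$ have moduli at most
$$
3/2,\qquad 2/\ell,\qquad 2\ell/\ell'^2, \tag{6}
$$
respectively.

**Definition 3 (causal weights).** Let $A$ be the matrix, acting on lattice values, given by
$$
(Au)_i\doteq u(i/n)+\sum_{k=1}^d\xi_{ik}D_{ik}u .
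$$
For $a\in L^\infty(\Omega)$, let $a_i\doteq\int_\Omega a\psi_i$, where $\psi_i$ is the multilinear hat function at $i/n$. The weights $z_i=z_i(a)$ solve $A^\top z=(a_i)_{i\in\Lambda}$. The quadrature error is
$$
R_a(u)\doteq\sum_{i\in\Lambda}z_iu(x_{t(i)})-\int_\Omega au .
$$

### 4.2 Stability and accuracy

Individual stencils can be long. The next lemma shows that long stencils are rare, whatever the order of the visits. Lengths are measured in lattice units.

**Lemma 1 (stencil counting).** *Let the lattice be covered. Fix a lattice line parallel to axis $k$, and let $\ell_i,\ell_i'$ be the moduli associated with its sites. For every half-open interval $I$ of length $L>0$ on this line:*

*(i) $\sum_{i\in I:\,\ell_i'\ge L}\min\{\ell_i,L\}\le15L$;*

*(ii) $\sum_{i\in I}\min\{\ell_i,L\}\min\{\ell_i',L\}\le45L^2$.*

*Moreover, (iii) for each site $i'$ of the line, the moduli of the coefficients of $u(i'/n)$ in $D_{ik}u$, summed over $i$, total at most $70$.*

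**Proof.** Two distinct sites with $\ell\ge\lambda$ are at least $\lambda$ apart, because the later one is available to the earlier one.

*(i)* At most one site of $I$ has $\ell\ge L$. For $\lambda=2^{-m}L$ with $m\ge1$, consider the sites of $I$ with $\lambda\le\ell<2\lambda$ and $\ell'\ge L$. Let $i$ be the first of them to be visited. Each of the others is available to $i$ at a distance below $L\le\ell_i'$. By the definition of $\ell_i'$, that distance is below $2\ell_i<4\lambda$. These sites are $\lambda$-separated, so there are at most seven. The sum is therefore at most $L+\sum_{m\ge1}14\cdot2^{-m}L=15L$.

*(ii)* By (i), the sites with $\ell'\ge L$ contribute at most $15L^2$. If $\lambda\le\ell'<2\lambda$ with $\lambda=2^{-m}L$, then $\ell<\lambda$. Divide $I$ into $2^m$ intervals of length $\lambda$ and apply (i) to each. These sites contribute at most $2^m\cdot15\lambda\cdot2\lambda=30L\lambda$. Summing over $m\ge1$ gives $30L^2$.

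*(iii)* We use (6). The stencil of $i'$ itself contributes at most $3/2$. The sites at distance in $[\lambda,2\lambda)$ from $i'$ occupy two half-open intervals of length $\lambda$.

At most two of these sites use $i'$ as their node $p$, and they contribute at most $4/\lambda$. The sum over $\lambda=1,2,4,\dots$ is $8$.

By (i), those using $i'$ as their node $q$ contribute at most $2\cdot15\lambda\cdot2/\lambda^2=60/\lambda$. The sum over $\lambda=2,4,\dots$ is $60$. $\square$

**Theorem 2 (causal quadrature).** *Let Assumption 1 hold, and let the lattice be covered in any order. Then:*

*(i) $z_i(a)$ is linear in $a$, depends on the record only through $x_1,\dots,x_{t(i)}$, and satisfies $|z_i|\le2\|a\|_\infty n^{-d}$;*

*(ii) for every $\nu\in(0,2]$ with $\nu<s$, every $h\in[1/n,1]$, and every $u\in\mathcal H$,*
$$
|R_a(u)|\le C_\nu\|a\|_\infty(nh)^{-\nu}\|u\|_h . \tag{7}
$$

**Proof.** *(i)* By Lemma 1(iii), every column of $A-\mathbf I$ has $\ell_1$ norm at most $70d\epsilon=1/2$. Hence $A^\top$ has an inverse of norm at most $2$ on $\ell_\infty$. The bound follows from $|a_i|\le\|a\|_\infty n^{-d}$.

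Row $i$ of $A$ is known at time $t(i)$ and involves only $i$ and sites visited later. Thus
$$
z_i=\frac1{A_{ii}}\Bigl(a_i-\sum_{i':\,t(i')<t(i)}A_{i'i}z_{i'}\Bigr), \tag{8}
$$
which proves causality.

*(ii)* We may take $\|a\|_\infty=1$.

*Step 1: one stencil.* Let $b\in[1/n,1]$ and $L\doteq nb$. Suppose first that $u\in L^2(\mathbb R^d)$ has its spectrum in $\{\|\omega\|\le1/b\}$. For $B\in\mathcal B_b$, set
$$
\mu_B\doteq\max_{|\alpha|\le3}b^{|\alpha|}\sup_{B^*}|\partial^\alpha u|,\qquad
U_B\doteq\max_k\ \sup_{m\in\mathbb Z}\frac{\mu_{B+mb\iota_k}}{1+|m|}.
$$
Apply (3) to the derivatives of $u$. Since $\sum_m(1+|m|)^{-2}<\infty$,
$$
\sum_Bb^dU_B^2\le C\|u\|_{L^2(\mathbb R^d)}^2 . \tag{9}
$$
If $i/n\in B$, the function $v$ in (5) satisfies
$$
|v^{(m)}(\zeta)|\le L^{-m}(2+|\zeta|/L)U_B,\qquad m=0,\dots,3 .
$$
In particular, $|v[0,\zeta]|\le5U_B/L$ for all $\zeta\ne0$. This follows from the bound on $v'$ if $|\zeta|\le L$, and from the bound on $v$ otherwise. Consequently,
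$$
|p\,v[0,p,q]|=\frac{\ell\,|v[0,q]-v[0,p]|}{|q-p|}\le\frac{20\ell U_B}{\ell'L}. \tag{10}
$$
We claim that
$$
|v'(0)-D_{ik}u|\le CL^{-3}U_B\min\{\ell,L\}\min\{\ell',L\}. \tag{11}
$$
There are three cases.

- If $\ell'\le L$, the left-hand side is $|pq\,v[0,0,p,q]|$, and the bound on $v'''$ applies.
- If $\ell\le L<\ell'$, the bound on $v''$ gives $|v'(0)-v[0,p]|\le C\ell U_B/L^2$. By (10), the remaining term, if present, obeys the same bound.
- If $\ell>L$, then $v'(0)$ and each term present in (5) are bounded by $CU_B/L$.

*Step 2: summing the stencils.* Since $\sum_ia_iu(i/n)=\sum_iz_i(Au)_i$,
$$
\begin{aligned}
R_a(u)={}&\int_\Omega a\Bigl(\sum_iu(i/n)\psi_i-u\Bigr)\\
&+\sum_iz_i\bigl[u(x_{t(i)})-u(i/n)-n^{-1}\xi_i^\top\nabla u(i/n)\bigr]\\
&+\sum_{i,k}z_i\xi_{ik}\bigl[n^{-1}\partial_ku(i/n)-D_{ik}u\bigr].
\end{aligned}
$$
The first two lines contain an interpolation error and a Taylor remainder, both of second order. A cube $B$ contains at most $(2L)^d$ lattice points, so it contributes at most $Cb^dL^{-2}U_B$ to these lines.

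For each axis, $B$ meets at most $(2L)^{d-1}$ lattice lines. By (11) and Lemma 1(ii), the stencil errors on each such line within $B$ sum to at most $CU_B/L$. The contribution of $B$ to the third line is therefore at most $Cn^{-d}L^{d-2}U_B=Cb^dL^{-2}U_B$.

At most $(2/b)^d$ cubes meet $\Omega$. The Cauchy–Schwarz inequality and (9) give
$$
|R_a(u)|\le C(nb)^{-2}\|u\|_{L^2(\mathbb R^d)} . \tag{12}
$$

*Step 3: general $u$.* Extend $u$ as in (2), and let $\bar m$ be the largest integer with $2^{\bar m}\le nh$. Split the Fourier transform to write $u=u_0+\dots+u_{\bar m}+u_\infty$. Here $u_0$ carries the frequencies $\|\omega\|\le1/h$, and $u_m$ carries $2^{m-1}/h<\|\omega\|\le2^m/h$.

By (2), $\|u_m\|_{L^2}\le C2^{-ms}\|u\|_h$. Applying (12) with $b=2^{-m}h$, and using $\nu\le2$, gives
$$
|R_a(u_m)|\le C(nh)^{-\nu}2^{-m(s-\nu)}\|u\|_h .
$$
These bounds are summable because $\nu<s$.

The spectrum of $u_\infty$ lies in $\{\|\omega\|>n/2\}$. Item (i), (3) with $b=1/n$, and (2) give
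$$
|R_a(u_\infty)|\le C\Bigl(\sum_{B\in\mathcal B_{1/n}}n^{-d}\sup_{B^*}|u_\infty|^2\Bigr)^{1/2}\le C(nh)^{-s}\|u\|_h .
$$
Adding the bounds proves (7). $\square$

If the lattice is not covered, (8) still defines the weights of the visited sites. Item (i) remains valid for them, since the record can be extended to a covering one without changing them.

## 5 Identification under feedback

From now on, $\nu\doteq\min\{2,d/2\}$, so that $\nu<s$. Apply Definition 3 to each entry of $a=\rho G^{-1}f$. This gives vector weights $z_i\in\mathbb R^{n_\theta}$, and we set
$$
R(u)\doteq\sum_iz_iu(x_{t(i)})-\vartheta_\rho(u),\qquad
\Gamma\doteq\sum_iz_if(x_{t(i)})^\top .
$$
Let $\mathcal C_n$ be the event that the lattice is covered.

### 5.1 Accuracy of the uncorrected estimator

**Lemma 2 (excitation from coverage).** *Under Assumption 1, there are constants $n_0$ and $L_0\ge1$ such that, on $\mathcal C_n$ with $n\ge n_0$:*

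*(i) $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le2$;*

*(ii) if $L_0/n\le h\le1$ and $u=f^\top\theta+\delta$ with $\delta\in\mathcal H_\perp$, then*
$$
\|\theta\|^2+\|\delta\|_h^2\le C\Bigl(n^{-d}\sum_iu(x_{t(i)})^2+h^{2s}\|\delta\|_{\mathcal H}^2\Bigr). \tag{13}
$$

**Proof.** *(i)* The columns of $\Gamma-\mathbf I$ are $R(f_j)$. Each $f_j$ is Riemann integrable. For every $\eta>0$, there are therefore smooth functions $u^-\le f_j\le u^+$ with $\int_\Omega(u^+-u^-)\le\eta$. By Theorem 2(i),
$$
\|R(f_j-u^-)\|\le Cn^{-d}\sum_i(u^+-u^-)(x_{t(i)})+C\eta\le C\eta+o(1).
$$
By (7) with $h=1$, also $R(u^-)\to0$. Both limits are uniform over covering records, so $\Gamma\to\mathbf I$ uniformly.

*(ii)* Write $|u|_n^2\doteq n^{-d}\sum_iu(x_{t(i)})^2$. Since $\vartheta_\rho(\delta)=0$, we have $\sum_iz_iu(x_{t(i)})=\Gamma\theta+R(\delta)$. Hence
$$
\|\theta\|\le C|u|_n+C(nh)^{-\nu}\|\delta\|_h .
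$$
The points $x_{t(i)}$ have fill distance at most $\sqrt d/n$. By (4) and the boundedness of $f$,
$$
\|\delta\|_h\le C\bigl(|u|_n+\|\theta\|+h^s\|\delta\|_{\mathcal H}\bigr).
$$
Substitute the first inequality into the second. For large $L_0$, the term containing $(nh)^{-\nu}$ is absorbed into the left-hand side, and (13) follows. $\square$

By item (i), Problem (1) has a unique solution whenever $\mathcal T$ contains the visit times.

**Proposition 1 (error of OKME).** *Let Assumption 1 hold, and consider a causal experiment on an admissible plant. Let $\mathcal T\subseteq\{t:x_t\in\Omega\}$ contain all visit times and satisfy $\{t\in\mathcal T\}\in\mathcal G_{t-1}$. For all sufficiently large $n$:*

*(i) if $|\mathcal T|\le C_1n^d$, $h=n^{-d/(2s+d)}$, and $\gamma=h^{-d}$, then, with $C$ depending also on $C_1$,*
$$
\mathbb E\bigl[(\|\theta^\star-\theta_\rho\|^2+\|\delta^\star-\Delta_\perp\|_h^2)\mathbf 1_{\mathcal C_n}\bigr]\le C(\beta+\sigma)^2h^{2s};
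$$

*(ii) if the experiment is open-loop, $\mathcal T=\{t:x_t\in\Omega\}$, and $\gamma=1$, then*
$$
\mathbb E\bigl[\|\theta^\star-\theta_\rho\|^2\mathbf 1_{\mathcal C_n}\bigr]\le C(\beta+\sigma)^2n^{-d}.
$$

**Proof.** Let $\tilde\theta\doteq\theta^\star-\theta_\rho$, $\tilde\delta\doteq\delta^\star-\Delta_\perp$, and $\tilde u\doteq f^\top\tilde\theta+\tilde\delta$. For every $u=f^\top\theta+\delta$ with $\delta\in\mathcal H_\perp$, optimality in (1) gives
$$
\sum_{t\in\mathcal T}\tilde u(x_t)u(x_t)+\gamma\langle\tilde\delta,\delta\rangle_{\mathcal H}
=\sum_{t\in\mathcal T}e_tu(x_t)-\gamma\langle\Delta_\perp,\delta\rangle_{\mathcal H}. \tag{14}
$$

*(i)* Give $\mathbb R^{n_\theta}\times\mathcal H_\perp$ the Hilbert norm $(\|\theta\|^2+\|\delta\|_h^2)^{1/2}$. By (2) and (3) with $b=h$, the functional $(\theta,\delta)\mapsto u(x)$ has a representer $k_x$ of norm at most $Ch^{-d/2}$. The sum $\Sigma\doteq\sum_{t\in\mathcal T}e_tk_{x_t}$ has orthogonal martingale increments. Since $h^{-d}=n^dh^{2s}$,
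$$
\mathbb E\|\Sigma\|^2\le C\sigma^2n^dh^{-d}=C\sigma^2n^{2d}h^{2s}.
$$
Let $V$ be the norm of $(\tilde\theta,\tilde\delta)$. Take $(\theta,\delta)=(\tilde\theta,\tilde\delta)$ in (14), divide by $n^d$, and apply (13), which is allowed because $nh\to\infty$. On $\mathcal C_n$, this gives
$$
V^2\le C\bigl(n^{-d}\|\Sigma\|+\beta h^s\bigr)V,
$$
and the claim follows.

*(ii)* Condition on $\mathcal G_0$ and use (13) with $h=n^{-d/(2s)}$. Again $nh\to\infty$, because $s>d/2$. It follows that the functional $(\theta,\delta)\mapsto\theta_j$ has squared norm at most $Cn^{-d}$ in the inner product on the left of (14). Insert its representer in (14). The left-hand side becomes $\tilde\theta_j$. The representer is $\mathcal G_0$-measurable, so the right-hand side has conditional mean square at most $C(\sigma^2+\beta^2)n^{-d}$. $\square$

### 5.2 The corrected estimator

**Algorithm 1 (causally corrected OKME).**

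1. Let $n$ be the largest power of two whose lattice is covered.
2. Compute the weights $z_i$ in the order of the visits, using (8).
3. Solve (1) on the samples at the visit times, with $\gamma=n^{d^2/(2s+d)}$.
4. Return
$$
\hat\theta\doteq\theta^\star+\Gamma^{-1}\sum_iz_i\bigl[y_{t(i)}-f(x_{t(i)})^\top\theta^\star-\delta^\star(x_{t(i)})\bigr]. \tag{15}
$$

If no lattice is covered or $\Gamma$ is singular, the algorithm returns zero. It uses $s$, but neither $\beta$ nor $\sigma$.

**Theorem 3 (accuracy under arbitrary feedback).** *Under Assumption 1, there is $\tau_0>0$ such that, for every admissible plant, every causal experiment of any length, and every $0<\tau\le\tau_0$,*
$$
\Bigl(\mathbb E\bigl[\|\hat\theta-\theta_\rho\|^2\mathbf 1\{\tau(\mathcal D)\le\tau\}\bigr]\Bigr)^{1/2}
\le C\sigma\tau^{d/2}+C(\beta+\sigma)\,\tau^{\frac{s(d+2\nu)}{2s+d}}, \tag{16}
$$
*where $\nu=\min\{2,d/2\}$.*

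**Proof.** Fix a large deterministic $n$, let $\hat\theta_n$ be the result of Steps 2–4, and put $h=n^{-d/(2s+d)}$. Since $\Delta_\perp-\delta^\star\in\mathcal H_\perp$, on $\mathcal C_n$ we have
$$
\Gamma(\hat\theta_n-\theta_\rho)=\sum_iz_ie_{t(i)}+R(\Delta_\perp-\delta^\star).
$$
The first sum, taken over the visited sites, is defined for every record. It is a martingale by Theorem 2(i), and its mean square is at most $C\sigma^2n^{-d}$.

The bound (7) holds for all $u$ simultaneously, so it applies to the data-dependent function $\Delta_\perp-\delta^\star$. Proposition 1(i) and Lemma 2(i) now give
$$
\bigl(\mathbb E[\|\hat\theta_n-\theta_\rho\|^2\mathbf 1_{\mathcal C_n}]\bigr)^{1/2}\le C\sigma n^{-d/2}+C(\beta+\sigma)(nh)^{-\nu}h^s, \tag{17}
$$
where $(nh)^{-\nu}h^s=n^{-s(d+2\nu)/(2s+d)}$.

If $\tau(\mathcal D)\le\tau$, Step 1 selects some $n\ge\epsilon/(2\tau)$. The squared left-hand side of (16) is thus bounded by the sum of the squares of (17) over these powers of two. Summing the geometric series proves (16). $\square$

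If $s>d^2/8$, the second term in (16) is $o(\tau^{d/2})$. The leading term of the bound then does not involve $\beta$.

### 5.3 Models nonlinear in the parameters

**Corollary 1 (nonlinear parametrizations).** *Let Assumption 1(i) and (iii) hold, and let $\|\bar g\|_{\mathcal H}\le\beta$. Let $\Theta\subset\mathbb R^{n_\theta}$ be a compact box, and let $\theta\mapsto g_\theta\in L^\infty(\Omega)$ be of class $C^m$ on $\Theta$, with $m>n_\theta/2+1$. Suppose that, for some $\theta_\rho\in\Theta$ and $\lambda>0$,*
$$
\int_\Omega(\bar g-g_\theta)^2\rho-\int_\Omega(\bar g-g_{\theta_\rho})^2\rho\ge\lambda\|\theta-\theta_\rho\|^2,\qquad\theta\in\Theta .
$$
*Then there is an estimator satisfying (16) for every causal experiment, with $C$ depending also on $\lambda$ and on the parametrization.*

**Proof.** Choose $n$ and $\gamma$ as in Algorithm 1, and let $g^\star$ be the kernel ridge fit in $\mathcal H$ at the visit times. Proposition 1(i) applies to this fit, as the case of an empty physical basis. Define the bounded linear functional
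$$
I(a)\doteq\int_\Omega ag^\star+\sum_iz_i(a)\bigl[y_{t(i)}-g^\star(x_{t(i)})\bigr].
$$
Its error is $I(a)-\int_\Omega a\bar g=\sum_iz_i(a)e_{t(i)}+R_a(\bar g-g^\star)$. By the proof of Theorem 3, this error obeys (16) with an additional factor $\|a\|_\infty$.

Let $\Xi(\theta)$ be this error for $a=\rho g_\theta$. Apply the bound to the derivatives of $\rho g_\theta$ and integrate over $\Theta$. This shows that $\|\Xi\|_{H^m(\Theta)}$ obeys (16). By Sobolev embedding, so does the Lipschitz constant of $\Xi$.

Let $\hat\theta$ minimize $\int_\Omega g_\theta^2\rho-2I(\rho g_\theta)$ over $\Theta$. Then
$$
\lambda\|\hat\theta-\theta_\rho\|^2\le2\bigl[\Xi(\hat\theta)-\Xi(\theta_\rho)\bigr]\le2\operatorname{Lip}(\Xi)\|\hat\theta-\theta_\rho\|.\qquad\square
$$

## 6 Lower bounds

The assumptions of Theorem 1 hold throughout this section. We construct two random plant–controller pairs whose records are nearly indistinguishable and whose canonical parameters differ.

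### 6.1 Reduction to one block

For a small constant $c_1>0$, set
$$
J\doteq\lfloor c_1T^{1/(2s+d)}\rfloor,\qquad M\doteq\Bigl\lfloor\frac{T^{1/d}}{4J}\Bigr\rfloor\asymp T^{\frac{2s}{d(2s+d)}}. \tag{18}
$$
Divide $\Omega$ into $J^d$ cubic blocks, each with a local coordinate $\xi\in[0,1]^d$. Divide each block into $M^d$ cubic cells, whose centers form its *grid*.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, and let $N\doteq\sum_{\rm grid}\varphi^2\asymp M^d$. On a block, the plant is
$$
\bar g=\sigma\phi(\xi)^\top\alpha,\qquad \phi(\xi)\doteq N^{-1/2}\varphi(\xi)\,[1,\ \xi_1]^\top,\qquad\alpha\in\mathbb R^2 .
$$
Note that $\sum_{\rm grid}\|\phi\|^2\le2$.

A *block model* consists of a prior on $\alpha$ and, for each $\alpha$, a causal randomized rule that takes at most $2M^d$ samples on the grid. The noise is independent $\mathcal N(0,\sigma^2)$. Every cell must be sampled or share a face with a sampled cell.

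**Lemma 3 (reduction).** *Suppose that, for all large $M$, there are block models $P_\pm$ with*
$$
\mathbb E_\pm\|\alpha\|^2\le4,\qquad\mathbb E_\pm\alpha=\pm[\mu_M,\ 0]^\top,\qquad\mu_M>0,
$$
*whose records have laws at total variation distance $O(M^{-d})$. If $c_1$ is small enough and $T^{1/2}\mu_MM^{-d/2}\to\infty$, then*
$$
\operatorname{err}_j^{\rm cl}\ge c\,\mu_MM^{-d/2}
$$
*for large $T$. If the total variation bound holds only for the unordered records, the same conclusion holds for $\operatorname{err}_j^{\rm sym}$.*

**Proof.** Let $a$ be the $j$-th entry of $\rho G^{-1}f$. It is nonzero, since $\int_\Omega af_j=1$. For a block $B$, let $a_B\doteq\int_Ba(x)\varphi(\xi(x))\,dx$. As $J\to\infty$,
$$
\sum_B|a_B|\to\|a\|_{L^1}\int\varphi>0 . \tag{19}
$$
This is immediate for continuous $a$, and follows in general by approximation in $L^1$.

*Step 1: two mixtures.* Run the blocks independently, one after another. In the first mixture, use $P_+$ where $a_B\ge0$ and $P_-$ elsewhere. In the second, exchange the two models. At most $2(JM)^d\le T/(d+1)$ samples are used. Take the remaining samples at the origin, where $\bar g=0$.

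For large $T$, the fill distance is at most $(1+\sqrt d/2)/(JM)\le7\sqrt d\,T^{-1/d}$. The laws of the complete records are at total variation distance $O(J^dM^{-d})$, which tends to zero because $s>d/2$. The same argument applies to unordered records.

*Step 2: admissibility.* The block functions have disjoint supports. For integer orders, and then for order $s$ by interpolation, this gives
$$
\|\bar g\|_{H^s}^2\le CJ^{2s-d}M^{-d}\sum_B\|\alpha_B\|^2 .
$$
Since $\mathcal F\subset\mathcal H$, the function $\Delta_\perp=\bar g-f^\top\vartheta_\rho(\bar g)$ lies in $\mathcal H_\perp$ and has norm at most $C\|\bar g\|_{H^s}$. For large $T$, therefore,
$$
\mathbb E\|\Delta_\perp\|_{\mathcal H}^2\le CJ^{2s}M^{-d}\le Cc_1^{2s+d},
$$
with $C$ independent of $c_1$. For small $c_1$, Markov's inequality makes the plant admissible with probability at least $7/8$ under each mixture.

*Step 3: separation.* Under the two mixtures, $\theta_{\rho,j}=\int_\Omega a\bar g$ has means $\pm D$, where, by (19),
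$$
D=\sigma\mu_MN^{-1/2}\sum_B|a_B|\asymp\mu_MM^{-d/2}.
$$
By independence of the blocks, its variance is at most $CJ^{-d}N^{-1}\le C/T=o(D^2)$.

Use the sign of an estimator as a test between the mixtures. By Step 1, this test errs with probability at least $1/2-o(1)$ under one of them. Under that mixture, with probability at least $1/4$ for large $T$, the plant is admissible and the estimation error is at least $D/2$. Conditioning on $(\alpha_B)$ yields an admissible plant and a causal experiment with root-mean-square error at least $D/4$. $\square$

### 6.2 An obstruction for all estimators

In the next construction, the controller samples the grid one slice at a time, moving inward from two opposite faces. A single slice is left unsampled. The only decision at each step is which side to advance.

**Proposition 2 (two-sided sweep).** *There are block models satisfying the moment and total variation conditions of Lemma 3 for ordered records, with $\mu_M\asymp M^{-2}$.*

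**Proof.** *Step 1: a reference experiment.* A slice consists of the grid points with a given value of $\xi_1$. At step $k=1,\dots,M-1$, there remain $L+1$ consecutive slices, where $L\doteq M-k$. One of the two end slices is selected, and all its points are sampled in a fixed order.

Define a reference law $Q$ as follows. The first side is chosen by a fair coin. At each later step, the side is switched with probability $1/(L+2)$. The decisions, the noise, and $\alpha\sim\mathcal N(0,\mathbf I_2)$ are independent.

Let $\zeta_k$ be the position of the slice sampled at step $k$. Let $v_k\in\mathbb R^2$ be the coefficient vector, in the basis $(1,\zeta)$, of the affine function
$$
\zeta\mapsto\pm\frac{\zeta-\zeta_k}{L(L+1)},
$$
with the plus sign for the left side and the minus sign for the right side. Set $v_0\doteq[1/(2M^2),\ 0]^\top$. By construction,
$$
v_k^\top\phi=0\quad\text{on the slice sampled at step }k. \tag{20}
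$$

Moreover, $(v_k)$ is a $Q$-martingale. To see this, let the current end slices be at $\zeta_-$ and $\zeta_-+L/M$, and suppose the previous step used the left side. The conditional mean of the new affine function is
$$
\frac{(L+1)(\zeta-\zeta_-)+(\zeta_-+L/M-\zeta)}{L(L+1)(L+2)}
=\frac{\zeta-(\zeta_--1/M)}{(L+1)(L+2)},
$$
which is the previous function. The right side is symmetric. At the first step, the average of the two possible functions is $1/(2M^2)$.

*Step 2: a perturbation that the record cannot detect.* Let $\phi_t$ be the value of $\phi$ at sample $t$, and define
$$
S_k\doteq\alpha-\sum_{t\text{ in steps }1,\dots,k}\phi_te_t/\sigma .
$$
Under $Q$, given all decisions, these vectors and the outputs are jointly centered Gaussian, with
$$
\operatorname{Cov}(S_k,y_t/\sigma)=
\begin{cases}0,&t\text{ in steps }1,\dots,k,\\ \phi_t,&\text{otherwise.}\end{cases} \tag{21}
$$
In particular, $\mathbb E_Q[S_{M-1}\mid\mathcal D]=0$. Here $\mathcal D$ denotes the block record, which determines the decisions.

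Given the earlier decisions, $v_k-v_{k-1}$ takes two values and has mean zero. It can therefore be written as $\pi_kw_k$, where the unit vector $w_k$ is determined by the earlier decisions and the scalar $\pi_k$ has conditional mean zero. Set
$$
\varsigma_k^2\doteq1+\sum_{t\text{ in steps }1,\dots,k-1}(w_k^\top\phi_t)^2\in[1,3],\qquad
V_k\doteq\frac{w_k^\top S_{k-1}}{\varsigma_k},\qquad\lambda_k\doteq\pi_k\varsigma_k .
$$
Also set $V_0\doteq\alpha_1$ and $\lambda_0\doteq1/(2M^2)$. Given the decisions, each $V_k$ is standard normal, and $|\lambda_k|\le C(M-k)^{-2}$.

By (20), $v_k^\top S_k=v_k^\top S_{k-1}$. The sum $\sum_{k=0}^{M-1}\lambda_kV_k$ thus telescopes to $v_{M-1}^\top S_{M-1}$, and
$$
\mathbb E_Q\Bigl[\sum_{k=0}^{M-1}\lambda_kV_k\Bigm|\mathcal D\Bigr]=0 . \tag{22}
$$

*Step 3: two feedback laws.* To use this sum as a density perturbation, we must make it bounded. Choose a bounded function $\Phi$ such that, for standard normal $V$, the variable $\Phi(V)-V$ is orthogonal to all polynomials in $V$ of degree below $4d$. One can take a polynomial of degree below $4d$ multiplied by $\mathbf 1_{[-1,1]}$: its coefficients solve a linear system with a positive definite Gram matrix. Define
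$$
\Phi_L(v)\doteq\begin{cases}\Phi(v),&L\le\sqrt M,\\ v\,\mathbf 1\{|v|\le\sqrt L\},&L>\sqrt M,\end{cases}
\qquad
X_k\doteq c_2\sum_{m=0}^k\lambda_m\Phi_{M-m}(V_m).
$$
We have $|\Phi_L|\le C\sqrt L$ and $\sum_LL^{-3/2}<\infty$. A constant $c_2>0$, independent of $M$, therefore ensures $|X_k|\le1/2$ for all $k$.

Define $P_\pm$ as follows. Draw $\alpha$ from the standard normal density multiplied by $1\pm X_0$; this is a density because $X_0$ is odd in $\alpha_1$. At step $k$, multiply the reference probability of each decision by
$$
\frac{1\pm X_k}{1\pm X_{k-1}},
$$
and then sample the selected slice with fresh $\mathcal N(0,\sigma^2)$ noise.

The two modified probabilities are positive. They sum to one, because $V_k$ does not depend on the current decision and $\lambda_k$ has conditional mean zero. For fixed $\alpha$, they depend only on the past record, since $e_t=y_t-\sigma\phi_t^\top\alpha$. Thus $P_\pm$ are block models, and multiplying the factors gives
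$$
dP_\pm=(1\pm X_{M-1})\,dQ .
$$
Their priors satisfy $\mathbb E_\pm\|\alpha\|^2\le3$ and $\mathbb E_\pm\alpha=\pm[\mu_M,\ 0]^\top$, where
$$
\mu_M=\frac{c_2}{2M^2}\,\mathbb E\bigl[V^2\mathbf 1\{|V|\le\sqrt M\}\bigr]\asymp M^{-2}.
$$

*Step 4: distance between the records.* The total variation distance equals $\mathbb E_Q|\mathbb E_Q[X_{M-1}\mid\mathcal D]|$. By (22), it is at most
$$
C\sum_{L=1}^ML^{-2}\,\mathbb E_Q\Bigl|\mathbb E_Q\bigl[\Phi_L(V_{M-L})-V_{M-L}\bigm|\mathcal D\bigr]\Bigr| . \tag{23}
$$
If $L>\sqrt M$, the expectation is at most $\mathbb E[|V|\mathbf 1\{|V|>\sqrt L\}]\le e^{-\sqrt M/2}$.

Now let $L\le\sqrt M$ and $k=M-L$, and condition on the decisions. The covariance matrix of the normalized outputs dominates the identity. Only $L$ slices are sampled from step $k$ onward, so (21) gives
$$
\varrho^2\doteq\operatorname{Var}\bigl(\mathbb E_Q[V_k\mid\mathcal D]\bigr)\le\sum_{t\text{ in steps }k,\dots,M-1}\|\phi_t\|^2\le\frac{CL}M\le CM^{-1/2}.
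$$
By joint Gaussianity, $V_k=\varrho W+\sqrt{1-\varrho^2}\,W'$, where $W$ and $W'$ are standard normal, $W$ is a linear function of the outputs, and $W'$ is independent of them. The Hermite polynomials then satisfy Mehler's identity,
$$
\mathbb E_Q[\mathrm{He}_m(V_k)\mid\mathcal D]=\varrho^m\mathrm{He}_m(W).
$$
The Hermite expansion of $\Phi(v)-v$ has no terms of degree below $4d$. The conditional expectation in (23) therefore has $L^2$ norm at most $C\varrho^{4d}\le CM^{-d}$. Hence (23) is $O(M^{-d})$. $\square$

**Remark 1 (why the order is two).** Step 1 also explains the order in Theorem 2. Let $u\doteq N^{1/2}v_{M-1}^\top\phi$, a random function whose derivatives are bounded independently of $M$. For any weights $z_t$ that depend only on $x_1,\dots,x_t$, the martingale property and (20) give $\mathbb E_Q\sum_tz_tu(x_t)=0$. On the other hand, $\mathbb E_Q\int u\,d\xi=(2M^2)^{-1}\int\varphi$. No causal linear quadrature can thus have a worst-case order above two, even on smooth functions.

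### 6.3 An obstruction for symmetric estimators

Outcome-dependent sampling is known to bias sample means [19]. The next construction turns this bias into an exact ambiguity once the order of the samples is forgotten. The controller only decides whether to repeat a test.

**Proposition 3 (optional repetition).** *There are block models satisfying the moment conditions of Lemma 3, with $\mu_M=e^{-5/2}/8$, whose unordered records have identical laws.*

**Proof.** Under a reference law $Q$, let $\alpha_1\sim\mathcal N(0,1)$ and $\alpha_2=0$. Sample the whole grid in a fixed order, and repeat this sweep if a fair coin shows heads. Let $Y_1$ and $Y_2$ be the sums $\sum_t\phi_{t,1}y_t/\sigma$ over the first and second sweep. Each equals $\alpha_1$ plus an independent standard normal variable, and is sufficient for $\alpha_1$ in its sweep.

Set
$$
X_0\doteq\tfrac18e^{-2}\sin\alpha_1,\qquad X_1\doteq\tfrac14\sin(2Y_1-3\alpha_1).
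$$
Let $X\doteq X_1$ if the sweep is repeated, and $X\doteq2X_0-X_1$ otherwise. Then $|X|\le1/2$, and averaging $X$ over the coin gives $X_0$. As in Step 3 of the preceding proof, $dP_\pm\doteq(1\pm X)\,dQ$ defines two block models. They satisfy $\mathbb E_\pm\|\alpha\|^2\le3/2$ and $\mu_M=\mathbb E_Q[\alpha_1X_0]=e^{-5/2}/8$.

If the sweep is not repeated, the $Q$-posterior of $\alpha_1$ is $\mathcal N(Y_1/2,1/2)$. Both $2X_0$ and $X_1$ then have conditional mean $\frac14e^{-9/4}\sin(Y_1/2)$, so $\mathbb E_Q[X\mid\mathcal D]=0$.

If the sweep is repeated, the posterior is $\mathcal N((Y_1+Y_2)/3,1/3)$, and
$$
\mathbb E_Q[X\mid\mathcal D]=\tfrac14e^{-3/2}\sin(Y_1-Y_2).
$$
Exchanging the two sweeps changes the sign of this expression, while it preserves $Q$ and the unordered record. Thus $X$ has conditional mean zero given the unordered record in both cases. $\square$

### 6.4 Proof of Theorem 1

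*Upper bounds.* With $n=\lfloor\epsilon T^{1/d}/c_0\rfloor$, the lattice is covered almost surely. Proposition 1(ii) gives the upper bound in (i). Proposition 1(i), applied to all samples in $\Omega$, gives a symmetric estimator with error $O(T^{-s/(2s+d)})$, as required in (iii).

For (ii), apply Theorem 3 with $\tau=c_0T^{-1/d}$. If $d\ge4$, then $\nu=2$ and (16) is $O(T^{-r})$. If $d<4$, the second term of (16) is $O(T^{-2s/(2s+d)})=o(T^{-1/2})$, and $r=1/2$. None of these bounds uses $\mathcal F\subset\mathcal H$.

*Lower bounds.* On a fixed covering design with Gaussian noise, the plants $\pm cT^{-1/2}f_j$ produce laws with Kullback–Leibler divergence at most $2c^2\sup_\Omega|f_j|^2/\sigma^2$. The two-point bound [14, Chapter 2] gives
$$
\operatorname{err}_j^{\rm cl}\ge\operatorname{err}_j^{\rm ol}\ge cT^{-1/2}.
$$
This proves (i), and proves (ii) for $s\ge d^2/8$.

If $s<d^2/8$, Proposition 2 and (18) give
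$$
\mu_MM^{-d/2}\asymp M^{-(d+4)/2}\asymp T^{-\frac{s(d+4)}{d(2s+d)}} .
$$
The exponent is smaller than $1/2$, so Lemma 3 applies and completes (ii).

Finally, Proposition 3 gives $\mu_MM^{-d/2}\asymp T^{-s/(2s+d)}$, and Lemma 3 completes (iii). $\square$

**Remark 2 (realization by a dynamical system).** The lower bounds do not require freedom to reset the whole regressor at each step. They hold for nonlinear finite impulse response systems with $x_t=(u_t,\dots,u_{t-d+1})$, a scalar input, and zero initial conditions.

To sample a grid point, apply the input $0$ followed by the $d$ coordinates of that point in reverse order. After the last grid point, apply zero inputs. The factor $d+1$ in the sample count was reserved in Lemma 3. Every additional regressor has a zero coordinate, so its output is pure noise and depends on neither hypothesis. In Proposition 3, the input sequence is determined by the set of repeated blocks, which the unordered record already reveals. The total variation bounds are therefore unchanged.

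## 7 Conclusion

The canonical parameter is independent of the experiment, but the accuracy with which it can be estimated is not, even when the coverage has the best possible order. For Sobolev discrepancies on a cube, with the physical basis in the same Sobolev space, unknown feedback leaves the parametric rate intact exactly when $s\ge d^2/8$. Below this threshold, the minimax exponent is $s(d+4)/(d(2s+d))$. A causal correction of the orthogonalized kernel estimate attains the optimal rate in both regimes.

These are statements about worst-case rates. The constants, and in particular the radius $\epsilon$ used to select the samples, have not been optimized. The lower bounds use Gaussian noise and a feedback law that is unknown to the estimator. The minimax rates for a known controller and for tensor-product kernels are not determined here.
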